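# Non-Gaussian isotropic random fields on high-dimensional spheres: Latent Gaussian modeling and total variation approximations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider measurable $k$-variate random fields on the sphere $\mathbb S^d$ whose law is invariant under rotations. To each such field we attach a latent Gaussian field, that is, a random pointwise transformation of an isotropic Gaussian field, which is valid on spheres of every dimension. We bound the total variation distance between the data that the two fields produce at $m$ sites. If the Gram matrix of the sites has smallest eigenvalue $\lambda>0$, the distance is at most $Cmb/(\lambda d)$, where $C$ is absolute and $b$ measures the information in one observation. No smoothness is assumed. One can take $b$ of order $\log q$ for data with $q$ values, and of order $k$ under a Gaussian nugget with bounded signal-to-noise ratio. At arbitrary sites, for fields with finite variance and a Gaussian nugget, we give a bound in terms of the Schoenberg matrices. In the worst case over fields, at orthonormal sites, no model valid in all dimensions improves the rate $m/d$, and for $k\le m\le d$ approximation fails once $km$ exceeds a constant multiple of $d$. The upper bounds are designed for $d$ large compared with $m$.

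**Keywords and phrases:** Finite de Finetti theorem, latent Gaussian model, multivariate random field, nonparametric Bayes, sphere, total variation.

## 1. Introduction

This paper concerns vector-valued random fields on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ that are isotropic but need not be Gaussian. Their covariance functions are described by the theorem of Schoenberg (1942) and its matrix-valued extension. Alegría et al. (2021) used this description to construct a prior whose support contains every continuous isotropic covariance function, and hence every corresponding Gaussian model. The covariance does not determine the law, however. The wave expansions that they use for simulation have the prescribed covariance and are not Gaussian, and they propose non-Gaussian modeling as a direction for further work.

The usual non-Gaussian models pass a Gaussian field through a link function. Examples are transformed Gaussian fields (De Oliveira, Kedem and Short, 1997), spatial generalized linear models (Diggle, Tawn and Moyeed, 1998) and plurigaussian models (Armstrong et al., 2011). This suggests a non-Gaussian version of the question of full support. If the link is given an arbitrary prior, how much of the class of isotropic laws is still missing, and how many observations are needed to notice?

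Earlier results treat limiting or special cases. In infinite dimension, Kallenberg (1995) represented rotation invariant multilinear random functionals through Gaussian processes. In finite dimension, Diaconis and Freedman (1987) showed that $m$ coordinates of a spherically symmetric vector are within order $m/d$ of a Gaussian scale mixture. Diaconis, Eaton and Lauritzen (1992), Jiang and Ma (2019) and Stewart (2020) studied a $k\times m$ corner of a random rotation, which is asymptotically Gaussian when $km=o(d)$. These theorems allow noiseless observations, but they concern fields that are *linear* in the site. For nonlinear functions, Klartag and Regev (2011) estimated averages over random subspheres. Guruswami and Li (2025) and the preprint arXiv:2612.25490 proved reverse hypercontractive inequalities on the sphere. The latter treats a fixed configuration of several points, with an additive error of order $1/d$ whose constant depends on the configuration.

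Here the field is arbitrary, the number of sites may grow, and the entire law of the data is approximated. The contributions are the following.

1. At linearly independent sites, every isotropic field is within $Cmb/(\lambda d)$ of a latent Gaussian field in total variation. The same latent Gaussian field serves all designs and all observation mechanisms.
2. Under the same assumptions, the bound passes to posterior and predictive distributions.
3. At arbitrary sites, with finite variance and a Gaussian nugget, we obtain a bound that depends on the field only through its Schoenberg matrices.
4. At orthonormal sites, the rate $m/d$ and, for $k\le m\le d$, the threshold $km\asymp d$ are optimal among approximations that are valid in all dimensions.

These results are about high-dimensional spheres. For data on $\mathbb S^2$, the third applies to models that have an isotropic extension to $\mathbb S^d$ with $d$ large.

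Section 2 introduces the models. Contributions 1 and 2 are in Section 3, contribution 3 is in Section 4, and contribution 4 is in Section 5. Section 6 lists what remains open. The proofs are collected in the Appendix.

## 2. Background

### 2.1. Notation

Throughout, $d\ge2$ and $N=d+1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\sigma$ for the uniform probability on a sphere. The matrix $O$ is Haar distributed on $SO(N)$ and independent of the objects that it rotates.

For laws with densities $p,q$, put
$$d_{TV}=\tfrac12\int|p-q|,\qquad H^2=\tfrac12\int(\sqrt p-\sqrt q)^2 .$$
Then $H^2\le d_{TV}\le\sqrt2H$. The function $H$ is a metric, and $H^2$ is jointly convex and subadditive over products. The distance between two random elements means the distance between their laws.

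### 2.2. Isotropic and latent Gaussian fields

A jointly measurable field $Z=\{Z(x):x\in\mathbb S^d\}$ with values in $\mathbb R^k$ is *isotropic* if its finite-dimensional distributions are invariant under rotations. If $Z$ has zero mean and finite variance, let $Z_n$ be its projection onto the spherical harmonics of degree $n$. The *Schoenberg matrices* are $\mathbf B_n=\mathbb E\int Z_nZ_n'\,d\sigma$, and the covariance at geodesic distance $\theta$ is
$$\mathbb C(\theta)=\sum_{n\ge0}\mathbf B_n\,c_n(d,\cos\theta).$$
Here $c_n(d,\cdot)$ is the Gegenbauer polynomial normalized by $c_n(d,1)=1$.

A field is *latent Gaussian* if it has the form $\Psi(G(x))$, where $G$ is a vector-valued isotropic Gaussian field and $\Psi$ is an independent random function. Every law for $\Psi$ gives an isotropic model. A field is *dimension-free* if, for every $d'\ge d$, it has the law of the restriction to $\mathbb S^d$ of an isotropic field on $\mathbb S^{d'}$.

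Given an isotropic field $Z$, let $A$ be an independent $N\times N$ matrix of independent standard normal variables, and set
$$G(x)=Ax,\qquad \widetilde Z(x)=Z\big(G(x)/|G(x)|\big).\tag{1}$$
The field $G$ has covariance $\cos\theta\;I_N$, so $\widetilde Z$ is latent Gaussian. Adding columns to $A$ shows that $\widetilde Z$ is dimension-free. It has the same marginal law as $Z$.

### 2.3. Observations

Fix sites $x_1,\dots,x_m\in\mathbb S^d$, with Gram matrix $\Gamma=(x_i\cdot x_j)$. Given $Z$, the observations $Y_1,\dots,Y_m$ are independent, and $Y_i$ has density $K_i(\cdot\mid Z(x_i))$ with respect to a *probability* measure $\nu_i$ on a standard Borel space. We write $Y=(Y_1,\dots,Y_m)$, and $\widetilde Y$ for the data obtained in the same way from $\widetilde Z$. Define $b\ge1$ by
$$b^2=\max_i\ \mathbb E\log^2\big\{e+K_i(Y_i\mid Z(x_i))\big\}.\tag{2}$$
This quantity involves only the marginal law of $Z$ and the observation mechanism. The main example is the Gaussian nugget model
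$$Y_i=Z(x_i)+\tau\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,I_k)\ \text{independent},\quad\tau>0.\tag{3}$$
Unequal nugget variances are covered by rescaling the components.

## 3. A latent Gaussian model for isotropic fields

### 3.1. The approximation theorem

The central result is the following.

**Theorem 1.** *Let $Z$ be an isotropic field on $\mathbb S^d$, observed as in Section 2.3. If the smallest eigenvalue $\lambda$ of $\Gamma$ is positive, then*
$$d_{TV}(Y,\widetilde Y)\le C\,\frac{m\,b}{\lambda\,d}.\tag{4}$$

The constant $b$ is easy to estimate in the usual models.

**Corollary 2.** *Suppose that $\lambda>0$.*

1. *If each $Y_i$ takes values in a set of size $q\ge2$, then $d_{TV}(Y,\widetilde Y)\le Cm\log q/(\lambda d)$. This includes noiseless observation of a categorical field.*
2. *In model (3), if the components of $Z$ have second moments $\sigma_1^2,\dots,\sigma_k^2$, then*
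$$d_{TV}(Y,\widetilde Y)\le \frac{Cm}{\lambda d}\sum_{j=1}^k\log(e+\sigma_j/\tau).$$

Thus, for well-conditioned designs and bounded signal-to-noise ratios, no test based on $km=o(d)$ scalar observations separates $Z$ from $\widetilde Z$.

To see the difficulty, note that $Y$ is obtained by reading $Z$ at the points $Ox_i$, and $\widetilde Y$ by reading it at the points $Ax_i/|Ax_i|$. For $m\ge2$ these two configurations have mutually singular laws, since only the first preserves angles. At orthonormal sites, matching them by orthogonalization moves a typical point by about $\sqrt{m/d}$. Even for a smooth field with a nugget, that argument gives only $m/\sqrt d$. For a general measurable field it gives nothing.

The proof instead separates a multiple of the identity from $\Gamma$ and shows that this part of the configuration acts as independent Gaussian noise. The noise smooths the field. We then interpolate between what remains of the two configurations. The derivative along the interpolation has about $m^2$ terms, but the off-diagonal ones come from orthogonal products of scores, and their total has order $m$.

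Two ideas come from earlier work. The use of hypercontractivity and successive equators is due to Klartag and Regev (2011). The use of infinitesimal rotations for Gaussian approximation follows Chatterjee and Meckes (2008), who treated linear functionals of a Haar matrix in Wasserstein distance.

### 3.2. Posteriors and joint probabilities

Let $\Theta$ be a random parameter in a standard Borel space, for example a sequence of Schoenberg matrices. Assume that $Z$ is isotropic conditionally on $\Theta$, and take $A$ independent of $(\Theta,Z)$. For $j\le m$, let $\Pi(\cdot\mid y)$ be the conditional law of $(\Theta,Y_{j+1},\dots,Y_m)$ given $(Y_1,\dots,Y_j)=y$. Define $\widetilde\Pi$ in the same way from $\widetilde Y$.

**Corollary 3.** *If $\lambda>0$, then*
$$\mathbb E\,d_{TV}\big\{\Pi(\cdot\mid Y_1,\dots,Y_j),\ \widetilde\Pi(\cdot\mid Y_1,\dots,Y_j)\big\}\le Cmb/(\lambda d).$$

In this sense, every isotropic prior can be replaced by a prior on the link function.

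Theorem 1 also transfers Gaussian inequalities to the sphere. The next statement has an error that is explicit in the configuration and in the number of points.

**Corollary 4.** *Let $\lambda>0$ and $\lambda^*$ be the extreme eigenvalues of $\Gamma$. For Borel sets $\mathcal A_i\subset\mathbb S^d$,*
$$\prod_i\sigma(\mathcal A_i)^{1/\lambda}-\frac{Cm}{\lambda d}\le \mathbb P(Ox_i\in\mathcal A_i\text{ for all }i)\le\prod_i\sigma(\mathcal A_i)^{1/\lambda^*}+\frac{Cm}{\lambda d}.$$

## 4. Approximations at arbitrary sites

When the sites are linearly dependent, the approximation (1) requires some control of high frequencies.

**Remark 5.** Take three sites with $x_1+x_2+x_3=0$. Let $Z(x)=\cos(a\,u\cdot x)$ with $u$ uniform on $\mathbb S^d$, and let $Y_i\in\{-1,1\}$ have conditional mean $Z(x_i)$. Then
$$\mathbb E\,Y_1Y_2Y_3=\tfrac14\sum_{\pm,\pm}\mathbb E\cos\{a\,u\cdot(x_1\pm x_2\pm x_3)\}\longrightarrow\tfrac14\qquad(a\to\infty).$$
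Almost surely, no signed sum of the three vectors $Ax_i/|Ax_i|$ vanishes. Hence $\mathbb E\,\widetilde Y_1\widetilde Y_2\widetilde Y_3\to0$, and $\liminf_a d_{TV}(Y,\widetilde Y)\ge1/8$ in every dimension.

In model (3), the covariance function alone supplies enough control, however non-Gaussian the field is. Put
$$\omega_n=\frac{n(n+d-1)}d,\qquad \kappa_j(R)=\sum_{n=1}^R\omega_n^j\operatorname{trace}(\mathbf B_n).$$

**Theorem 6.** *Let $Z$ be isotropic on $\mathbb S^d$, with zero mean and finite variance, and consider model (3). Let the sites be arbitrary, let $r$ be the rank of $\Gamma$, and put $L=\min\{r,\log(em)\}$. For every integer $R\ge0$,*
$$d_{TV}(Y,\widetilde Y)\le\frac{Cm}{d}\left\{\frac{L\,\kappa_1(R)}{\tau^2}+\frac{\sqrt{\kappa_2(R)}}{\tau}\right\}+\frac1\tau\Big\{m\sum_{n>R}\operatorname{trace}(\mathbf B_n)\Big\}^{1/2}.\tag{5}$$
*If the even function $\psi=\operatorname{trace}\mathbb C$ is four times differentiable at zero, then*
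$$d_{TV}(Y,\widetilde Y)\le\frac{Cm}{d}\left\{\frac{L\,|\psi''(0)|}{\tau^2}+\frac{\sqrt{\psi^{(4)}(0)}}{\tau}\right\}.\tag{6}$$

For sites on a great subsphere $\mathbb S^2\subset\mathbb S^d$ we have $L\le3$. The braces in (6) are then bounded in terms of the nugget and of the covariance on $\mathbb S^2$.

## 5. Optimality

A more elaborate construction than (1) might be expected to do better. The next theorem limits this possibility for the whole class of dimension-free fields.

**Theorem 7.** *Consider model (3) with $\tau=1$ and orthonormal sites, where $2\le m\le d$. In each case below there is a zero-mean isotropic field on $\mathbb S^d$, with components of unit variance, for which the stated bound holds for the data $Y^*$ of every dimension-free field.*

1. *If $k=1$, then $d_{TV}(Y,Y^*)\ge m/(20d)$.*
2. *If $k\le m$ and $km\ge C_0d$, then $d_{TV}(Y,Y^*)\ge c_0$.*

*Here $c_0,C_0>0$ are absolute constants.*

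In this setting Corollary 2 gives the upper bound $Ckm/d$. The worst-case distance for scalar fields therefore has exact order $m/d$. For multivariate fields with $k\le m$, the transition occurs when the total number $km$ of observations has order $d$.

## 6. Conclusion

On a high-dimensional sphere, a Gaussian field with a random link reproduces the data of any isotropic model at well-conditioned sites, as long as the total information $mb$ is small compared with the dimension. Beyond that range, isotropy permits behavior that no dimension-free model has.

Three questions remain. We have not shown that the factor $1/\lambda$ in (4), or the factor $L$ in (5), is optimal. Theorem 7 locates the multivariate threshold, but it does not give a lower bound of order $km/d$ below that threshold. Finally, Remark 5 concerns the particular field (1). Some other latent Gaussian field might handle dependent sites without any condition on the spectrum.

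## Appendix A: Proofs

### A.1. A chain rule for the Hellinger distance

Inequalities of the following kind are known; see Jayram (2009). We include a short proof.

**Lemma 8.** *Let $P,Q$ be laws of a finite sequence with values in standard Borel spaces, with successive conditional laws $P_j,Q_j$. Then*
$$H^2(P,Q)\le10\sum_j\mathbb E_PH^2(P_j,Q_j).$$

*Proof.* Let $n$ be the length of the sequence and $h$ the sum on the right. Let $p_j,q_j$ be conditional densities, and put $M_j=\prod_{i\le j}\sqrt{q_i/p_i}$. Under $P$, the process $M_j^2$ is a supermartingale, and the conditional mean of $M_j$ given the past is $M_{j-1}\{1-H^2(P_j,Q_j)\}$.

Let $T$ be the first $j$ with $M_j>2$. Then $\mathbb EM_{T\wedge n}\ge1-2h$ and $\mathbb EM_{T\wedge n}^2\le1$, so $\mathbb E(M_{T\wedge n}-1)^2\le4h$. Since $x\le2(x-1)^2$ for $x>2$, we get $\mathbb E[M_T;T\le n]\le8h$. Therefore
$$1-H^2(P,Q)=\mathbb EM_n\ge\mathbb E[M_{T\wedge n};T>n]\ge1-10h.\qquad\square$$

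### A.2. Averages near a random equator

Let $p(y\mid x)$ be a family of densities with respect to a probability measure $\nu$, and put
$$\ell(x)=\int p(y\mid x)\log^2\{e+p(y\mid x)\}\,d\nu(y)\ \ge1.$$
For any law $\pi$ of $x$, with $\bar p(y)=\int p(y\mid x)\,d\pi(x)$, we have
$$\iint p\,\log^2(e+p/\bar p)\,d\nu\,d\pi\le4\int\ell\,d\pi.\tag{7}$$
Indeed, $\log(e+p/\bar p)\le\log(e+p)+\log_+(1/\bar p)$ and $\bar p\log_+^2(1/\bar p)\le1$.

For a function $g$ on $\mathbb S^{n-1}$, $n\ge3$, let $T_tg(w)$ be its average over $\{x:x\cdot w=t\}$. For a random variable $\xi\in[-1,1]$, write $T[\xi]=\mathbb E\,T_\xi$. These operators act on $p(y\mid x)$ through $x$.

**Lemma 9.** *Suppose that $|\mathbb E\xi|\le K/n$ and $\|\xi\|_{L^j}\le K\sqrt{j/n}$ for all $j\ge2$. With $\bar p=\int p(\cdot\mid x)\,d\sigma(x)$,*
$$\int H^2\big(T[\xi]p(\cdot\mid w),\bar p\big)\,d\sigma(w)\le\frac{C_K}{n^2}\int\ell\,d\sigma .$$

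*Proof.* Constants in this proof may depend on $K$. It suffices to show that, for every probability density $g$ on the sphere,
$$H^2(T[\xi]g,1)\le Cn^{-2}\int g\log^2(e+g)\,d\sigma.\tag{8}$$
The lemma then follows by taking $g=p(y\mid\cdot)/\bar p(y)$, integrating against $\bar p\,d\nu$, and using (7).

The operator $T[\xi]$ multiplies the harmonic component $g_l$ of degree $l$ by $a_l=\mathbb E\,c_l(n-1,\xi)$. Laplace's formula states that $c_l(n-1,t)=\mathbb E(t+i\sqrt{1-t^2}\,\eta)^l$, where $\eta$ is a coordinate of a uniform point of $\mathbb S^{n-2}$. The base has modulus at most $\min\{1,|t|+|\eta|\}$. Hence
$$|a_1|\le K/n,\qquad a_l^2\le(Cj/n)^j\quad(l\ge j\ge2).\tag{9}$$

First suppose that $g\le e^M$, where $2\le M\le cn$ is an integer and $c$ is small. Hypercontractivity on the sphere (Mueller and Weissler, 1982) states that
$$\sum_l\rho^{\,l(l+n-2)/(n-1)}\|g_l\|_2^2\le\|g\|_{1+\rho}^2,\qquad0<\rho\le1.$$
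The right side is at most $e^{2\rho M}$. For $1\le l\le M$ choose $\rho=l/M$. Since $l\log(M/l)\le M\le n-1$, we obtain $\|g_l\|_2^2\le(e^3M/l)^l$. Also $\|g\|_2^2\le e^M$. Using (9) with $j=\min\{l,M\}$ gives
$$\|T[\xi]g-1\|_2^2\le\frac{CM}{n^2}+\sum_{l=2}^M\Big(\frac{CM}n\Big)^l+\Big(\frac{CM}n\Big)^Me^M\le\frac{CM^2}{n^2}.$$
Thus $H^2(T[\xi]g,1)\le CM^2/n^2$. This also holds for $M>cn$, because $H^2\le1$.

For general $g$, let $\epsilon_j$ be its mass on the set $\{2^j\le\log(e+g)<2^{j+1}\}$, $j\ge0$. The normalized restriction of $g$ to this set is at most $\exp(2^{j+1})/\epsilon_j$. By convexity,
$$H^2(T[\xi]g,1)\le Cn^{-2}\sum_j\epsilon_j\{4^j+\log^2(1/\epsilon_j)\}.$$
Distinguishing whether $\epsilon_j\ge e^{-j}$ shows that $\epsilon_j\log^2(1/\epsilon_j)\le4^j\epsilon_j+Ce^{-j/2}$. Finally, $1\le\sum_j4^j\epsilon_j\le\int g\log^2(e+g)\,d\sigma$. This proves (8). $\square$

### A.3. Interpolating between rigid and Gaussian configurations

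Let $U=(U_1,\dots,U_m)$ be random vectors in $\mathbb R^N$ whose joint law is rotation invariant and which satisfy $U_i\cdot U_j=N\Sigma_{ij}$, for a fixed matrix $\Sigma$. Let $V=(V_1,\dots,V_m)$ be independent of $U$ and centered Gaussian, with $\operatorname{Cov}(V_i,V_j)=\Sigma_{ij}I_N$.

Let $F_i(\cdot\mid w)$ be probability densities. Assume that $w\mapsto F_i(\cdot\mid w)$ is a $C^2$ map from $\mathbb R^N$ to $L^1$ with bounded derivatives. Directional derivatives in $w$ are written $DF_i[v]$ and $D^2F_i[v,v']$. The Fisher information in direction $v$ is
$$J_i[v]=\int (DF_i[v])^2/F_i .$$
Let $P_U$ be the law with density $\mathbb E\prod_iF_i(y_i\mid U_i)$, and define $P_V$ in the same way.

**Lemma 10.** *With $F_i$ and its derivatives evaluated at $W_i=\sqrt t\,U_i+\sqrt{1-t}\,V_i$,*
$$d_{TV}(P_U,P_V)\le\frac1N\sup_{0<t<1}\mathbb E\Big[\Big(\sum_{i\ne j}J_i[U_j]J_j[U_i]\Big)^{1/2}+\sum_i\big(\|DF_i[U_i]\|_1+\|D^2F_i[U_i,U_i]\|_1\big)\Big].$$

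*Proof.* For $|\varphi|\le1$, put $\Phi(w)=\int\varphi(y)\prod_iF_i(y_i\mid w_i)$. Write $D_i$ for differentiation in the $i$th vector.

The generators of simultaneous rotations are $\mathcal L_{ab}=\sum_i(u_{ai}\partial_{bi}-u_{bi}\partial_{ai})$. Expanding their squares gives
$$\sum_{a<b}\mathcal L_{ab}^2\Psi=\sum_{i,j}(u_i\cdot u_j)\nabla_i\!\cdot\!\nabla_j\Psi-\sum_{i,j}D_iD_j\Psi[u_j,u_i]-(N-1)\sum_iD_i\Psi[u_i].$$
By invariance, this has mean zero at $u=U$. Apply it to $\Psi(u)=\Phi(\sqrt t\,u+\sqrt{1-t}\,V)$. Together with Gaussian integration by parts in $V$, this yields
$$\begin{aligned}\frac d{dt}\mathbb E\Phi(W)&=\frac12\,\mathbb E\Big[t^{-1/2}\sum_iD_i\Phi[U_i]-\sum_{i,j}\Sigma_{ij}\nabla_i\!\cdot\!\nabla_j\Phi\Big]\\&=\frac1{2N}\,\mathbb E\Big[t^{-1/2}\sum_iD_i\Phi[U_i]-\sum_{i,j}D_iD_j\Phi[U_j,U_i]\Big].\end{aligned}$$
The first-order terms and the terms with $i=j$ are bounded by the $L^1$ norms in the statement.

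For the other terms, condition on $(U,V)$ and draw independent $y_i$ from $F_i(\cdot\mid W_i)$. The score $a_{ij}=DF_i[U_j]/F_i$ has mean zero and variance $J_i[U_j]$, and
$$\sum_{i\ne j}D_iD_j\Phi[U_j,U_i]=2\,\mathbb E_y\Big[\varphi(y)\sum_{i<j}a_{ij}(y_i)a_{ji}(y_j)\Big].$$
Products belonging to different pairs $\{i,j\}$ are orthogonal. The right side is therefore at most $2(\sum_{i<j}J_i[U_j]J_j[U_i])^{1/2}$ in absolute value. Integration in $t$ completes the proof. $\square$

### A.4. Derivatives after Gaussian smoothing

Let $N\ge100$, and let $p(y\mid x)$, $x\in\mathbb S^{N-1}$, be as in Section A.2. Put $\beta^2=\int\ell\,d\sigma$, and assume that it is finite. Extend $p$ and $\ell$ to $\mathbb R^N\setminus\{0\}$ by homogeneity of degree zero. For a standard Gaussian vector $g$, set
$$F_s(y\mid w)=\mathbb E\,p(y\mid w+\sqrt s\,g).$$
This is smooth in $w$ for almost every $y$. It also satisfies the regularity assumptions of Section A.3, being the image of a Gaussian density under a Markov kernel. Let $J_s(w)[v]$ be its Fisher information.

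**Lemma 11.** *If $(w,v)$ is a Haar rotation of a fixed pair of vectors, then*
$$\big(\mathbb E\,J_s(w)[v]^2\big)^{1/2}\le\frac{C\beta|v|^2}{sN},\qquad\mathbb E\|D^2F_s(w)[v,v]\|_1\le\frac{C\beta|v|^2}{sN}.$$

*Proof.* Averaging over rotations gives the factor $1/N$ for the part of $v$ orthogonal to $w$. For the part parallel to $w$, we obtain it from homogeneity.

*Step 1: pointwise bounds.* Fix $w$ and $y$. The function $\phi(g)=p(y\mid w+\sqrt s\,g)/F_s(y\mid w)$ is a density with respect to the Gaussian law. Let $\mathcal E=\mathbb E\,\phi\log\phi$. Then
$$\nabla F_s=s^{-1/2}F_s\,\mathbb E[g\phi],\qquad\nabla^2F_s=s^{-1}F_s\,\mathbb E[(gg'-I)\phi].$$
Use the entropy inequality $\mathbb E[\phi h]\le\mathcal E+\log\mathbb Ee^h$. Linear functions $h$ give $|\mathbb E[g\phi]|^2\le2\mathcal E$. The functions $h=(g'Mg-\operatorname{trace}M)/4$, with $M$ symmetric and $\|M\|_F=1$, give $\|\mathbb E[(gg'-I)\phi]\|_F\le C(1+\mathcal E)$.

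Put $\Lambda(w)=\mathbb E\,\ell(w+\sqrt s\,g)$. By (7) and the Cauchy–Schwarz inequality, $\int F_s\,\mathcal E\,d\nu\le2\sqrt{\Lambda(w)}$. Consequently
$$\int\frac{|\nabla F_s|^2}{F_s}\,d\nu+\int\|\nabla^2F_s\|_F\,d\nu\le\frac Cs\sqrt{\Lambda(w)}.\tag{10}$$
For related bounds on Fisher information, see Barnes and Özgür (2021). Notice that $\mathbb E\Lambda(w)=\beta^2$ whenever the law of $w$ is rotation invariant.

*Step 2: averaging over rotations.* For $x\neq0$, put $\|v\|_x^2=|v|^2/N+(v\cdot x)^2/|x|^2$. Let $\mathbb E_x$ average the vectors $v_1,v_2$ over rotations that fix $x$. For symmetric $M$,
$$\mathbb E_x\Big(v_1'Mv_2-\frac{v_1\cdot v_2}N\operatorname{trace}M\Big)^2\le C\|M\|_F^2\,\|v_1\|_x^2\|v_2\|_x^2.$$
If $M$ is positive semidefinite, then also $\mathbb E_x(v_1'Mv_1)^2\le C(\operatorname{trace}M)^2\|v_1\|_x^4$.

To verify these bounds, split each vector into its parts parallel and orthogonal to $x$. A uniform unit vector $u\in x^\perp$ satisfies $\mathbb Euu'=I_{x^\perp}/(N-1)$ and $\operatorname{Var}(u'Mu)\le2\|M\|_F^2/(N-1)^2$. The first formula handles the mixed terms. The second, with polarization, handles the orthogonal term. Replacing the mean of that term by $N^{-1}(v_1\cdot v_2)\operatorname{trace}M$ costs at most $C\|M\|_F\|v_1\|_x\|v_2\|_x$.

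Combining these bounds with (10), for a Haar rotation $(x,v_1,v_2)$ of a fixed triple, we obtain
$$\mathbb E\,J_s(x)[v_1]^2\le C\beta^2s^{-2}\|v_1\|_x^4,\tag{11}$$
$$\mathbb E\Big\|D^2F_s(x)[v_1,v_2]-\frac{v_1\cdot v_2}N\Delta F_s(x)\Big\|_1\le C\beta s^{-1}\|v_1\|_x\|v_2\|_x.\tag{12}$$
They apply to any rotation invariant triple after conditioning on its Gram matrix.

*Step 3: identities from homogeneity.* Since $F_{a^2s}(aw)=F_s(w)$, we may take $s=1$. Write $F=F_1$ and $F^\flat=F_{1/3}$. Differentiating the scaling relation at $a=1$ and using the heat equation gives
$$w\cdot\nabla F+\Delta F=0.\tag{13}$$
Let $g_1,g_2$ be independent standard Gaussian vectors, and set
$$x=w+(g_1+g_2)/\sqrt3,\qquad z_j=w+\sqrt3\,g_j .$$
Then $F(w)=\mathbb E_gF^\flat(x)$. Gaussian integration by parts gives
$$\begin{aligned}\mathbb E_gDF^\flat(x)[z_j]&=w\cdot\nabla F+\Delta F=0,\\ \mathbb E_gD^2F^\flat(x)[z_j,v]&=D^2F[w,v]+v\cdot\nabla\Delta F=-DF[v],\\ \mathbb E_gD^2F^\flat(x)[z_1,z_2]&=D^2F[w,w]+2w\cdot\nabla\Delta F+\Delta^2F=-\Delta F.\end{aligned}$$
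The second line uses the derivative of (13) in direction $v$. For the third, apply $w\cdot\nabla$ and $\Delta$ to (13), add the results, and use (13) once more.

Put $\varrho^2=|w|^2+N$ and $\alpha=(v\cdot w)/\varrho^2$, so that $|\alpha|\le|v|/\varrho$. Define
$$v_j=v-\alpha z_j\quad(j=1,2),\qquad v_0=\sqrt3\,g_1-(N/\varrho^2)z_1.$$
The preceding identities give
$$DF[v]=\mathbb E_gDF^\flat(x)[v_1],\qquad\Delta F=\mathbb E_gDF^\flat(x)[v_0],\tag{14}$$
$$D^2F[v,v]=\mathbb E_gD^2F^\flat(x)[v_1,v_2]-2\alpha DF[v]+\alpha^2\Delta F.\tag{15}$$

*Step 4: the new directions are almost orthogonal to $x$.* In $L^8$ of the Gaussian variables, each of $z_j\cdot x-\varrho^2$, $\sqrt3\,g_1\cdot x-N$ and $|z_j|$ has norm at most $C\varrho$. The variable $v\cdot x-v\cdot w$ has norm at most $C|v|$.

We also have $\|\varrho/|x|\|_{L^8}\le C$. To see this, write $|x|^2=(|w|+\eta)^2+\frac23\chi^2_{N-1}$, with $\eta\sim\mathcal N(0,2/3)$ independent of the chi-square variable. If $|w|^2\le N$, use the chi-square term. Otherwise use the first term on $\{|\eta|\le|w|/2\}$, and the chi-square term on the complement, whose probability is at most $2e^{-|w|^2/8}$.

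The constant terms in $v_j\cdot x$ cancel by construction. Hence
$$\mathbb E_g\|v_j\|_x^4\le C|v|^4/N^2\quad(j=1,2),\qquad\mathbb E_g\|v_0\|_x^4\le C.\tag{16}$$
By (14) and the Cauchy–Schwarz inequality, $J_1(w)[v]\le\mathbb E_gJ_{1/3}(x)[v_1]$. The first assertion follows from Jensen's inequality, (11) and (16).

Since $\|DF_s[v]\|_1\le J_s[v]^{1/2}$, the same estimates give
$$\mathbb E\|DF(w)[v]\|_1\le C\sqrt\beta\,|v|/\sqrt N,\qquad\mathbb E\|\Delta F(w)\|_1\le C\sqrt\beta .$$
The last bound is uniform in $|w|$, and by scaling it also holds for $F^\flat$. Insert these bounds, (12) and (16) into (15). Since $\beta\ge1$ and $|\alpha|\le|v|/\sqrt N$, the second assertion follows. $\square$

### A.5. Proof of Theorem 1

Since $b\ge1\ge\lambda$, we may assume that $b<\infty$, $N\ge100$ and $m\le N/4$. By isotropy and Fubini's theorem, replacing $Z(x_i)$ by $Z(Ox_i)$ does not change the law of $Y$.

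Condition on $Z=f$. Put $p_i(y\mid x)=K_i(y\mid f(x/|x|))$, with corresponding function $\ell_i$ and $\beta_i^2=\int\ell_i\,d\sigma$. Let $P$ and $Q$ be the conditional laws of the data at the points $Ox_i$ and $Ax_i$, respectively. We shall prove that
$$d_{TV}(P,Q)\le\frac C{\lambda N}\Big(m\sum_i\beta_i^2\Big)^{1/2}.\tag{17}$$
As $\mathbb E\beta_i^2\le b^2$, averaging over $Z$ then gives (4).

Set $s=\lambda/2$ and $\Sigma=\Gamma-sI$, and take $U,V$ as in Section A.3. Given $U$, let $E_1,\dots,E_m$ be a uniform orthonormal system in $\operatorname{span}(U)^\perp$. The vectors $U_i+\sqrt{sN}E_i$ have a rotation invariant law and Gram matrix $N\Gamma$. They therefore have the law of the vectors $\sqrt N\,Ox_i$, and we use them to generate $P$.

*Step 1: decoupling.* Let $F_i^\circ(\cdot\mid U_i)$ be the average of $p_i(\cdot\mid U_i+\sqrt{sN}u)$ over unit vectors $u\perp U_i$. Let $P^\circ$ be the law of observations that, given $U$, are independent with these densities.

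Apply Lemma 8 to the sequence $(U,Y_1,\dots,Y_m)$. By convexity, its $i$th observation term can only increase if we also condition on $E_1,\dots,E_{i-1}$. After this conditioning, $E_i$ is uniform on the unit sphere of
$$\mathcal V=\operatorname{span}(U,E_1,\dots,E_{i-1})^\perp.$$
Given $U_i$, this is a uniform subspace of $U_i^\perp$ of codimension $l=m+i-2$. It can be generated as $\mathcal V_l$, where $\mathcal V_0=U_i^\perp$, $\mathcal V_j=\mathcal V_{j-1}\cap w_j^\perp$, and $w_j$ is a uniform unit vector in $\mathcal V_{j-1}$.

Let $\pi_j(y)$ be the average of $p_i(y\mid U_i+\sqrt{sN}u)$ over the unit sphere of $\mathcal V_j$. This is a martingale in $j$, with $\pi_0=F_i^\circ$. The term to be bounded is $\mathbb EH^2(\pi_l,\pi_0)$.

Given $U_i$, consider two laws for $(y,w_1,\dots,w_l)$. Their densities, relative to the product of $\nu_i$ and the law of the $w_j$, are $\pi_l(y)$ and $\pi_0(y)$. They give $y$ the same marginal law. The conditional density of $w_j$ given $(y,w_1,\dots,w_{j-1})$ is $\pi_j(y)/\pi_{j-1}(y)$ under the first law and $1$ under the second. Lemma 8 gives
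$$\mathbb EH^2(\pi_l,\pi_0)\le10\sum_{j=1}^l\mathbb EH^2(\pi_j,\pi_{j-1}).$$
Each summand is at most $C\beta_i^2/N^2$, by Lemma 9 with $\xi=0$ on the sphere of $\mathcal V_{j-1}$. Here we use that $\dim\mathcal V_{j-1}\ge N/2$, and that $U_i+\sqrt{sN}u$ has unconditionally a uniform direction. Since $l\le2m$,
$$H^2(P,P^\circ)\le CmN^{-2}\sum_i\beta_i^2.\tag{18}$$

*Step 2: from spherical to Gaussian noise.* Put $F_i(\cdot\mid w)=\mathbb E\,p_i(\cdot\mid w+\sqrt s\,g)$. We claim that
$$\mathbb EH^2\big(F_i^\circ(\cdot\mid U_i),F_i(\cdot\mid U_i)\big)\le C\beta_i^2/N^2.\tag{19}$$
Let $a=U_i/|U_i|$ and $\rho=\sqrt{1-s}$. The two densities are $T_\rho p_i(\cdot\mid a)$ and $T[\zeta]p_i(\cdot\mid a)$, where $\zeta$ is the cosine of the angle between $U_i$ and $U_i+\sqrt s\,g$.

Choose a unit vector $z$ uniformly subject to $z\cdot a=\sqrt\rho$, and write $a=\sqrt\rho\,z+\sqrt{1-\rho}\,w$. Given $z$, the unit vector $w$ is uniform in $z^\perp$. On the sphere of $z^\perp$, define
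$$p^z(\cdot\mid u)=p_i(\cdot\mid\sqrt\rho\,z+\sqrt{1-\rho}\,u),$$
and let $\bar p^z$ be its average. Invariance under rotations that fix $a$ gives, for every $t\in[-1,1]$,
$$T_{\rho+(1-\rho)t}\,p_i(\cdot\mid a)=\mathbb E\big[T_tp^z(\cdot\mid w)\,\big|\,a\big].$$
By convexity, any $\xi$ satisfying the hypothesis of Lemma 9 with an absolute constant $K$ obeys
$$\mathbb EH^2\Big(T[\rho+(1-\rho)\xi]p_i(\cdot\mid a),\ \mathbb E[\bar p^z\mid a]\Big)\le C\beta_i^2/N^2.\tag{20}$$
The second density in (20) does not depend on $\xi$.

We use (20) for $\xi=0$, and for the variable $\xi$ obtained by clipping $\xi_0=(\zeta-\rho)/(1-\rho)$ to $[-1,1]$. To check the hypothesis for the latter, put $\eta_1=(g\cdot a)/\sqrt N$ and $\eta_2=\{|g|^2-(g\cdot a)^2\}/N-1$. When $|\eta_1|,|\eta_2|\le1/2$,
$$\zeta=\Big\{1+s\,\frac{1+\eta_2}{(\rho+\sqrt s\,\eta_1)^2}\Big\}^{-1/2}.$$
We have $s\le1/2$ and $1-\rho\ge s/2$. On this square, $\xi_0$ is therefore a function of $(\eta_1,\eta_2)$ that vanishes at the origin and whose first two derivatives are bounded uniformly in $s$. Moreover, $\mathbb E\eta_1=0$, $\mathbb E\eta_2=-1/N$, and $\mathbb P(|\eta_1|+|\eta_2|>t)\le Ce^{-cNt^2}$ for $t\le1$. Taylor's formula now gives
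$$|\mathbb E\xi|\le C/N,\qquad\|\xi\|_{L^j}\le C\sqrt{j/N},\qquad\mathbb P(\xi\ne\xi_0)\le Ce^{-cN}.$$
Clipping costs at most $Ce^{-cN}$ in $H^2$. The triangle inequality proves (19), and subadditivity gives
$$H^2(P^\circ,P_U)\le CN^{-2}\sum_i\beta_i^2.\tag{21}$$

*Step 3: interpolation.* The vectors $Ax_i$ have the joint law of $V_i+\sqrt s\,g_i$, with independent standard Gaussian $g_i$. Thus $Q=P_V$.

In Lemma 10, each pair $(W_i,U_j)$ is rotation invariant and $|U_j|^2\le N$. Condition on the Gram matrix of the pair and apply Lemma 11. This gives $\mathbb E\,J_i[U_j]^2\le C\beta_i^2/s^2$, and it bounds the expectations of the two $L^1$ norms by $C\beta_i/s$. By the Jensen and Cauchy–Schwarz inequalities,
$$d_{TV}(P_U,Q)\le\frac C{sN}\Big\{\Big(\sum_{i,j}\beta_i\beta_j\Big)^{1/2}+\sum_i\beta_i\Big\}\le\frac C{\lambda N}\sum_i\beta_i.$$
Together with (18) and (21), this proves (17). $\square$

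### A.6. Proofs of Corollaries 2–4

For data with $q$ values, take $\nu_i$ uniform. Then $K_i\le q$ and $b\le\log(e+q)$. In model (3), take for $\nu_i$ the product of centered Laplace laws with scales $a_j=\sigma_j+\tau$. Then
$$\log\{e+K_i(y\mid z)\}\le2+\sum_j\{\log(a_j/\tau)+|y_j|/a_j\}.$$
The $j$th component of $Y_i$ has $L^2$ norm at most $a_j$. Hence $b\le C\sum_j\log(e+\sigma_j/\tau)$, which proves Corollary 2.

Inequality (17) holds for each realization of $(\Theta,Z)$. Therefore (4) also bounds the distance between $(\Theta,Y)$ and $(\Theta,\widetilde Y)$. The expected total variation distance between conditional laws is at most twice the distance between the joint laws. This proves Corollary 3.

For Corollary 4, apply Corollary 2 to $Z(x)=Ox$ and $Y_i=\mathbf 1\{Z(x_i)\in\mathcal A_i\}$. Here $\widetilde Z$ has the law of $Ax/|Ax|$. Chen, Dafnis and Paouris (2015) proved that centered jointly Gaussian vectors with $\operatorname{Cov}(g_i,g_j)=\Gamma_{ij}I_N$ satisfy
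$$\prod_i\big(\mathbb Ef_i(g_i)^\lambda\big)^{1/\lambda}\le\mathbb E\prod_if_i(g_i)\le\prod_i\big(\mathbb Ef_i(g_i)^{\lambda^*}\big)^{1/\lambda^*}$$
for nonnegative $f_i$. Take $f_i(g)=\mathbf 1\{g/|g|\in\mathcal A_i\}$. $\square$

### A.7. Proof of Theorem 6

As before, condition on $Z=f$ and compare the data at the points $Ox_i$ and $Ax_i/|Ax_i|$. Write $f=\sum f_n$ in $L^2(\sigma)$, so that $\mathbb E\|f_n\|_2^2=\operatorname{trace}(\mathbf B_n)$.

Each evaluation point is uniform on the sphere. Two normal laws with covariance $\tau^2I$ and means $\mu,\mu'$ are within $|\mu-\mu'|/(2\tau)$ in total variation. Truncating $f$ at degree $R$ therefore changes each of the two laws by at most $(2\tau)^{-1}(m\sum_{n>R}\|f_n\|_2^2)^{1/2}$. After averaging, this gives the last term of (5). We now suppose that $f$ has degree at most $R$, and put $\hat\kappa_j=\sum_{n\ge1}\omega_n^j\|f_n\|_2^2$.

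Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put
$$h(w)=\chi(|w|^2/N)\,(f-f_0)(w/|w|).$$
Apply Lemma 10 with $\Sigma=\Gamma$, $U_i=\sqrt N\,Ox_i$, $V_i=Ax_i$, and $F_i(\cdot\mid w)$ the density of $\mathcal N(f_0+h(w),\tau^2I_k)$. The cutoff has no effect on $P_U$. Since the length and the direction of $V_i$ are independent, its effect on $P_V$ is at most
$$m\,\mathbb P(|V_1|^2<N/2)\,\|f-f_0\|_2/\tau\le Cm\sqrt{\hat\kappa_2}/(N\tau).$$

Along a great circle of unit speed, the process $(f-f_0)(O\,\cdot)$ has trace covariance $\sum_{n\ge1}\|f_n\|_2^2c_n(d,\cos\theta)$. The derivatives of these polynomials at $\theta=0$ are
$$-\partial_\theta^2c_n(d,\cos\theta)=\omega_n,\qquad\partial_\theta^4c_n(d,\cos\theta)=\omega_n\Big\{1+\frac{3d(\omega_n-1)}{d+2}\Big\}\in[\omega_n^2,3\omega_n^2].\tag{22}$$
If $|w|^2\ge N/4$ and $|v|^2\le N$, then the polar angle of $w+tv$ and the function $\chi(|w+tv|^2/N)$ have their first two derivatives at $t=0$ bounded by $C$. If $|w|^2<N/4$, then $h$ vanishes near $w$. Hence every rotation invariant pair $(w,v)$ with $|v|^2\le N$ satisfies
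$$\mathbb E|Dh(w)[v]|^2\le C\hat\kappa_1,\qquad\mathbb E|D^2h(w)[v,v]|^2\le C\hat\kappa_2.\tag{23}$$
For the normal densities $F_i$,
$$J_i[v]=\frac{|Dh[v]|^2}{\tau^2},\qquad\|D^2F_i[v,v]\|_1\le\frac{|D^2h[v,v]|}\tau+2J_i[v].$$
The $L^1$ terms in Lemma 10 thus have total expectation at most $Cm(\hat\kappa_1/\tau^2+\sqrt{\hat\kappa_2}/\tau)$. The square root in that lemma is at most $\sum_i\max_jJ_i[U_j]$. It remains to show that
$$\mathbb E\max_j|Dh(W_i)[U_j]|^2\le CL\hat\kappa_1.\tag{24}$$

Expanding the $x_j$ in an orthonormal basis of their span, and applying (23) to the rotated basis vectors, gives the bound $Cr\hat\kappa_1$.

For the logarithmic bound, split each $U_j$ into its parts parallel and orthogonal to $W_i$. The parallel parts are multiples of $\sqrt N\,W_i/|W_i|$ with coefficients in $[-1,1]$, so their maximum contributes $C\hat\kappa_1$. Let $M$ be the restriction of $Dh(W_i)$ to $W_i^\perp$. Under a uniform rotation that fixes $W_i$, each orthogonal part $U_j^\perp$ is uniform on a sphere of radius at most $\sqrt N$. The subgaussian bound for its coordinates and Jensen's inequality give $\mathbb E\exp(c|MU_j^\perp|^2/\|M\|_F^2)\le2$. The conditional mean of $\max_j|MU_j^\perp|^2$ is therefore at most $C\log(em)\|M\|_F^2$. Finally, (23) with $v\perp w$ gives $\mathbb E\|M\|_F^2\le C\hat\kappa_1$. This proves (24), and averaging over $Z$ proves (5).

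For (6), each $c_n(d,\cos\theta)$ is a characteristic function in $\theta$. If $\psi$ is four times differentiable at zero, its spectral measure has a finite fourth moment. Monotone convergence and (22) then give $\kappa_1(\infty)=|\psi''(0)|$ and $\kappa_2(\infty)\le\psi^{(4)}(0)$. Let $R\to\infty$ in (5). $\square$

### A.8. Proof of Theorem 7

At orthonormal sites, the data $Y^*$ of a dimension-free field extend to an exchangeable sequence of any length $n$. By Diaconis and Freedman (1980), their law is within $m^2/n$ of a mixture of i.i.d. laws. Any bound on the mean of a bounded statistic that holds for all i.i.d. samples therefore holds for $Y^*$.

*Part 1.* Let $Z$ be Gaussian with covariance $c_2(d,\cos\theta)=\{(d+1)\cos^2\theta-1\}/d$. Let $S_1,S_2$ be the sums of the observations in two disjoint blocks of size $l=\lfloor m/2\rfloor$. Their covariance is $-l^2/d$, and their variances are at most $2l$. By the arcsine formula,
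$$\mathbb E[\operatorname{sgn}S_1\operatorname{sgn}S_2]\le-l/(\pi d).$$
For an i.i.d. sample this expectation is a square. Hence $d_{TV}(Y,Y^*)\ge l/(2\pi d)\ge m/(20d)$.

*Part 2.* Taking $C_0$ large ensures that $k\ge2$ and that $N$ is large. Let $Z(x)$ consist of the first $k$ coordinates of $\sqrt N\,Ox$, and take the sites to be the first $m$ coordinate vectors. Let $X$ be the $k\times m$ matrix with entries $X_{ai}=\tanh Y_{i,a}$, and put
$$\phi_i=(X_{ai}X_{bi})_{a\ne b},\qquad S=\sum_{i\ne j}\phi_i\cdot\phi_j .$$
Note that $|\phi_i|\le k$. We show that $S$ is very negative with high probability, which cannot happen for an i.i.d. sample.

*The mean of $S$.* Let $h(z)=\mathbb E\tanh(z+\varepsilon)$ with $\varepsilon\sim\mathcal N(0,1)$. This function is odd and increasing. If $M$ is a $2\times2$ corner of $O$, then
$$\mathbb ES=m(m-1)k(k-1)\,\mathbb E\prod_{a,i=1}^2h(\sqrt NM_{ai}).$$
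The density of $M$ is proportional to $\det(I-MM')^{(N-5)/2}$ on $\{\|M\|_{\rm op}<1\}$ (Diaconis, Eaton and Lauritzen, 1992). Equivalently, it is proportional to
$$\big\{1-\|M\|_F^2+(\det M)^2\big\}_+^{(N-5)/2}\,\mathbf 1\{\|M\|_F^2<2\}.$$
Fix the absolute values of the entries. The expression in braces is larger by $4\prod|M_{ai}|$ when the product of the entries is negative than when it is positive. The conditional mean of the sign of that product is thus nonpositive. It is at most $-c/N$ on the event that all $\sqrt N|M_{ai}|$ lie in $[1,2]$, and this event has probability at least $c$. Consequently
$$\mathbb ES\le-2t,\qquad t=c_1k^2m^2/N,\tag{25}$$
for an absolute constant $c_1>0$. Since $m^2\ge km\ge C_0d$, we may assume that $t\ge k^2$.

*The variance of $S$.* The pair formed by $\sqrt N\,O$ and the noise satisfies a logarithmic Sobolev inequality with an absolute constant (Meckes, 2019, Chapter 5). It therefore satisfies the Poincaré inequality and Gaussian concentration for Lipschitz functions. The matrix $X$ is a $\sqrt2$-Lipschitz function of this pair.

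Let $\Xi$ be $XX'$ with its diagonal set to zero. Then
$$\partial S/\partial X_{ai}=4\Big\{(\Xi X)_{ai}-X_{ai}\sum_{b\ne a}X_{bi}^2\Big\},$$
so that $\operatorname{Var}S\le C\,\mathbb E[\|\Xi\|_F^2\|X\|_{\rm op}^2]+Ck^3m$.

For unit vectors $u,v$, the variable $u'Xv$ is centered and subgaussian. A net argument and $k\le m$ give $\mathbb E\|X\|_{\rm op}^4\le Cm^2$. Given the first row of $O$ and of the noise, $\Xi_{12}$ is an odd, $C\sqrt m$-Lipschitz function of a Gaussian vector and of a uniform point on a sphere of radius $\sqrt N$ in a hyperplane. Hence $\mathbb E\,\Xi_{12}^4\le Cm^2$ and $\mathbb E\|\Xi\|_F^4\le Ck^4m^2$. It follows that $\operatorname{Var}S\le Ck^2m^2$. By (25) and Chebyshev's inequality,
$$\mathbb P(S>-t)\le C\,(N/km)^2.\tag{26}$$

*Independent samples.* Now let the $\phi_i$ be any i.i.d. vectors with $|\phi_i|\le k$, mean $\mu$ and covariance matrix $\Omega$. Put $\bar\phi_i=\phi_i-\mu$ and $v=\operatorname{Var}S$. Then $\mathbb ES=m(m-1)|\mu|^2\ge0$, and we set $t'=t+\mathbb ES\ge k^2$. There is an orthogonal decomposition
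$$S-\mathbb ES=S'+S'',\qquad S'=2(m-1)\sum_i\mu\cdot\bar\phi_i,\qquad S''=\sum_{i\ne j}\bar\phi_i\cdot\bar\phi_j .$$
The summands of $S'$ are bounded by $4mk|\mu|\le Ct'$, so $\mathbb ES'^4\le C(v^2+vt'^2)$.

Put $\gamma=\|\Omega\|_F$. Since $\operatorname{Var}S''=2m(m-1)\gamma^2$, we have $m\gamma\le\sqrt v$. A nonzero term in the expansion of $\mathbb ES''^4$ contains each of its indices at least twice. There are three cases.

- With four distinct indices, the term is $\gamma^4$ or $\operatorname{trace}\Omega^4\le\gamma^4$.
- With three, it is at most $\mathbb E(\bar\phi_1'\Omega\bar\phi_1)^2\le4k^2\gamma^3$.
- With two, it is at most $16k^4\gamma^2$.

Thus $\mathbb ES''^4\le C(v^2+k^2v^{3/2}+k^4v)$, and altogether
$$\mathbb E(S-\mathbb ES)^4\le C(v^2+vt'^2).$$
If $v\le t'^2/2$, Chebyshev's inequality gives $\mathbb P(S>-t)\ge1/2$. Otherwise the fourth central moment is at most $Cv^2$. Every centered variable $W$ satisfies $\mathbb P(W>0)\ge(\mathbb EW^2)^2/(4\mathbb EW^4)$, so again $\mathbb P(S>-t)\ge c_2$ for an absolute constant $c_2\in(0,1/2]$.

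This bound holds for every i.i.d. sample, and hence for $Y^*$. Comparison with (26) gives $d_{TV}(Y,Y^*)\ge c_2/2$ when $C_0$ is large enough. $\square$
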